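# Does the High-Order Tuner Minimize Its Action? Stability and Regret from the Second Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-order tuner of Gaudio, Gibson, Annaswamy and Bolender is derived from an action, but its stability with time-varying features is proved by a separate Lyapunov argument. We ask whether the tuner minimizes its action, and what is lost when it does not. The second variation defines eigenvalues $\eta_1\ge\eta_2\ge\cdots$, and we show that they act as gradient descent step sizes. The action is minimized exactly when $\eta_1\le1$, which is exactly when the parameter error is monotone from every initial estimate. For $\eta_1<2$ we find the exact worst-case regret. Our main theorem covers every feature signal and every tuning: the error grows by at most $\prod_j\max\{1,2\eta_j\}$, a quantity determined by the Morse index of the action, and the regret obeys a similar bound. These bounds are dimension-free and sharp up to constant factors in the learning rate. As an application, an action-minimizing tuner converges at a dimension-free rate under persistent excitation, which neither gradient flow nor the normalized tuner can do.

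## 1 Introduction

Machine learning and adaptive control both adjust parameters along gradients, and both add momentum to improve the adjustment. In optimization, many momentum methods are Euler–Lagrange equations of the Bregman Lagrangian [2]. In adaptive control, momentum appears as the high-order tuner [3, 4]. Gaudio, Gibson, Annaswamy and Bolender [1] joined the two ideas. They derived a tuner from a feature-dependent Lagrangian and proved that it has constant regret when the features vary in time.

In that analysis the action is used only to produce a differential equation. Stability then comes from a normalization that makes the friction dominate the instantaneous size of the feature, and later tuners also rely on normalization [5, 6]. A separate line of work asks whether accelerated trajectories minimize their action or only make it stationary [7, 8]. That work concerns a fixed objective, where changing features cannot cause instability.

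This paper has two objectives. The first is to determine when the tuner minimizes its action. The second is to bound the damage when it does not, using only the second variation. The obstacle is that the Hessians at different times do not commute, so the dynamics cannot be split into scalar modes. We overcome it by letting the learning rate be complex.

Section 2 reviews the tuner, and Section 3 defines its step sizes. Section 4 states the results, Section 5 compares them with earlier guarantees, and Section 6 gives examples. Proofs are in the appendix.

## 2 Warmup: the tuner and gradient descent

### 2.1 Time-varying regression

Let the feature $\phi:[0,\infty)\to\mathbb R^N$ be measurable and locally bounded, and let $y=\phi^\top\theta^*$. Write $\tilde\theta=\theta-\theta^*$ and $e_y=\phi^\top\tilde\theta$. The tuner of [1] is
$$\dot\vartheta=-\gamma\phi e_y,\qquad \dot\theta=-\beta\mathcal N_t(\theta-\vartheta),\qquad \mathcal N_t=1+\mu\|\phi\|^2. \tag{1}$$
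The analysis in [1] takes $\mu=2\gamma/\beta$. We allow all $\gamma,\beta>0$ and $\mu\ge0$. A *trajectory* is a solution started at rest, $\vartheta(0)=\theta(0)$, with any initial error $\tilde\theta_0$. Its regret is $\mathrm{Regret}=\int_0^\infty e_y^2\,dt$.

Introduce the clock $\tau=\int_0^t\beta\mathcal N_s\,ds$. Primes denote $d/d\tau$, and horizons $T$ are measured on this clock. Then (1) becomes
$$\tilde\theta''+\tilde\theta'+K\tilde\theta=0,\qquad \tilde\theta'(0)=0,\qquad K=\frac{\gamma\phi\phi^\top}{\beta\mathcal N_t}, \tag{2}$$
with $\vartheta-\theta^*=\tilde\theta+\tilde\theta'$ and $\gamma e_y^2\,dt=\tilde\theta^\top K\tilde\theta\,d\tau$.

Our three theorems hold for (2) with any measurable, locally bounded, positive semidefinite $K$, when the loss is read as $\tilde\theta^\top K\tilde\theta\,d\tau$. In particular they cover the flows $\ddot\theta+\frac{p+1}{t}\dot\theta=-Cp^2t^{p-2}\phi e_y$ of [2], started at rest at $t_0>0$. For these, $\tau=p\log(t/t_0)$ and $K=Ct^p\phi\phi^\top$. Nesterov's flow is the case $p=2$.

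### 2.2 Gradient descent as a limiting case

Take $N=1$ and $\mu=0$. Let $K$ consist of $n$ rectangular pulses of width $h$ and areas $s_1,\dots,s_n$, spaced $L$ apart. Pulse $j$ changes $\tilde\theta$ by $O(h)$ and changes $\tilde\theta'$ by $-s_j\tilde\theta+O(h)$. Between pulses, $\tilde\theta+\tilde\theta'$ is constant and $\tilde\theta'$ decays like $e^{-\tau}$. As $h\to0$ and $L\to\infty$, the error $\tilde\theta_j$ at the end of the $j$th pause and the regret therefore satisfy
$$\tilde\theta_j\to\tilde\theta_0\prod_{i\le j}(1-s_i),\qquad \gamma\,\mathrm{Regret}\to\tilde\theta_0^2\sum_{j=1}^n s_j\prod_{i<j}(1-s_i)^2. \tag{3}$$
This is gradient descent with step sizes $s_j$. Steps up to $1$ do not overshoot, steps up to $2$ do not enlarge the error, and a larger step enlarges it by $s_j-1$. We now define step sizes for an arbitrary feature.

## 3 Step sizes from a variational perspective

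The Lagrangian of [1] is $\frac{e^\tau}{2\beta\mathcal N_t}\big(\|\dot\theta\|^2-\gamma\beta\mathcal N_te_y^2\big)$. The action of an error path $q$ is therefore
$$J_T(q)=\frac12\int_0^Te^\tau\big(\|q'\|^2-q^\top Kq\big)\,d\tau .$$
We compare paths with the same terminal value. The initial value is free, and the resulting natural boundary condition is the start at rest. Let $\mathcal H_T=\{v\in H^1([0,T];\mathbb R^N):v(T)=0\}$. Integration by parts gives
$$J_T(\tilde\theta+v)=J_T(\tilde\theta)+J_T(v),\qquad v\in\mathcal H_T. \tag{4}$$

**Definition 1.** The *step sizes* of the tuner are
$$\eta_j(T)=\max_{\substack{S\subset\mathcal H_T\\ \dim S=j}}\ \min_{0\ne v\in S}\frac{\int_0^Te^\tau v^\top Kv\,d\tau}{\int_0^Te^\tau\|v'\|^2\,d\tau},\qquad \eta_j=\sup_T\eta_j(T)\in[0,\infty].$$

They are nondecreasing in $T$ and in $K$.

The Morse index of $J_T$ is the largest dimension of a subspace of $\mathcal H_T$ on which $J_T$ is negative definite. Replace $\gamma$ by $z\gamma$, keeping $\beta$ and $\mu$ fixed. The supremum of the index over all horizons is then $m(z)=\#\{j:z\eta_j>1\}$. Our bounds use
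$$\mathcal M(r)=\exp\int_0^r\frac{m(z)}z\,dz=\prod_j\max\{1,r\eta_j\}. \tag{5}$$

By causality, a guarantee up to a finite time may be computed with the feature set to zero afterwards. In that case $\mathcal M(r)$ is finite, and the $\eta_j$ are the eigenvalues of the discounted Gram kernel
$$\gamma\,e^{-|\tau(t)-\tau(s)|/2}\,\phi(t)^\top\phi(s)$$
on $L^2(dt)$; see (9). The next proposition justifies their name, and the one after it estimates them.

**Proposition 1.** For the pulses of Section 2.2, $(\eta_j)$ converges in $\ell^1$ to the decreasing rearrangement of $(s_1,\dots,s_n,0,0,\dots)$.

**Proposition 2.** Always $\eta_1\le4\sup_\tau\|K\|\le4\gamma/(\beta\mu)$. If $\int_t^{t+\Delta}\phi\phi^\top ds\preceq\bar\alpha I$ for all $t$, then for every $\mu\ge0$,
$$\eta_1\le\gamma\bar\alpha\Big(1+\frac4{\beta\Delta}\Big).$$

## 4 Stability analysis and regret bounds

Let $\Omega(\tau)=\int_0^\tau e^{-(\tau-\sigma)}K(\sigma)\,d\sigma$ be the filtered information matrix.

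**Theorem 1 (Least action).** For a given feature and tuning, the following are equivalent.

1. Every trajectory minimizes the action on every horizon.
2. $\eta_1\le1$.
3. $\|\tilde\theta\|$ is nonincreasing along every trajectory.
4. No trajectory with $\tilde\theta_0\ne0$ passes through $\theta^*$.

When they hold, all trajectories satisfy $\tilde\theta'=-R(\tau)\tilde\theta$ for one symmetric matrix $R(\tau)\succeq\Omega(\tau)$.

An action-minimizing tuner is thus a gradient flow on a loss that dominates the discounted sum of all past losses, although the tuner stores only two vectors.

**Corollary 1.** The tuner minimizes its action for every feature if and only if $\mu\ge4\gamma/\beta$, which is twice the normalization used in [1].

**Theorem 2 (Step sizes up to two).** If $\eta_1\le2$, then for all $t$ we have $\|\tilde\theta(t)\|\le\|\tilde\theta_0\|$ and
$$\|\vartheta(t)-\theta^*\|^2+\gamma(2-\eta_1)\int_0^te_y^2\,ds\le\|\tilde\theta_0\|^2. \tag{6}$$

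**Corollary 2.** Let $\mu=0$ and $\|\tilde\theta_0\|=1$. Over all features with $\eta_1\le s$, the supremum of the regret is exactly $1/(\gamma(2-s))$ for $0<s<2$, and is infinite for $s\ge2$. For $s>2$, the supremum of the parameter error is also infinite.

Least action therefore certifies a gain margin of exactly two. The main theorem needs no restriction on the step sizes.

**Theorem 3 (The Morse index bounds error and regret).** For every feature, every tuning, every $T$ and every $c\in[0,1)$,
$$\|\tilde\theta(T)\|\le\|\tilde\theta_0\|\prod_j\Big(1+\frac{(\eta_j(T)-c)_+}{1-c}\Big). \tag{7}$$
Moreover,
$$\sup_t\|\tilde\theta(t)\|\le\mathcal M(2)\,\|\tilde\theta_0\|,\qquad \mathrm{Regret}\le\frac8\gamma\,\mathcal M(4)^2\,\|\tilde\theta_0\|^2. \tag{8}$$

**Corollary 3 (Sharpness).** Take $\tilde\theta_0=1$ and the pulses of Section 2.2, with any $s_1\ge\dots\ge s_n$. In the limit,
$$\sup_t|\tilde\theta(t)|\ge\prod_j\max\{1,\eta_j-1\}\ge\mathcal M(1/2).$$
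If $s_{n-1}\ge2$ and $s_n=1/4$, the limiting regret is at least $\mathcal M(1/2)^2/(4\gamma)$. For $N=1$, the product $\prod_j\max\{1,\eta_j-1\}$ is also an upper bound on the error growth for every feature.

For large steps, (7) with $c=0$ has the correct leading constant: it gives $\prod_j(\eta_j+1)$, against $\prod_j(\eta_j-1)$ for the pulses.

**Corollary 4 (Convex losses).** In (1), replace $\phi e_y$ by $\nabla L_t(\theta)$. Assume that $L_t$ is $C^2$ with $0\preceq\nabla^2L_t\preceq\phi\phi^\top$, and that its gradient is measurable and locally bounded in $t$. The distance between two trajectories

- is nonincreasing if $\eta_1\le1$;
- never exceeds its initial value if $\eta_1\le2$;
- grows by at most $\mathcal M(2)$ in general.

If the losses share a minimizer $\theta^*$, the regret bounds in (6) and (8) hold for $\int(L_t(\theta)-L_t(\theta^*))\,dt$.

**Corollary 5 (Persistent excitation).** Suppose $\alpha I\preceq\int_t^{t+\Delta}\phi\phi^\top ds\preceq\bar\alpha I$ for all $t$. With $\mu=0$, $\beta=1/\Delta$ and $\gamma=1/(5\bar\alpha)$, the tuner minimizes its action and
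$$\|\tilde\theta(t)\|\le\exp\Big(-\frac{\alpha}{5e\bar\alpha}\Big(\frac t\Delta-1\Big)\Big)\|\tilde\theta_0\|.$$

These results are proved in Appendix B.

## 5 Comparison of approaches

| Approach | Hessian | Tuning | Conclusion |
|---|---|---|---|
| Lyapunov function [1] | time-varying | $\mu=2\gamma/\beta$ | $\mathrm{Regret}\le\Vert\tilde\theta_0\Vert^2/\gamma$ |
| Jacobi equation [7] | constant | constant or $3/t$ damping | minimum or saddle |
| Floquet theory [9] | periodic | constant | stability from the monodromy matrix |
| Theorems 1–3 | time-varying | arbitrary | minimality, error growth and regret |

The proof of Theorem 2 allows $\eta_1$ to be replaced by $\min\{\eta_1,2\gamma/(\beta\mu)\}$. It therefore contains the regression regret bound of [1] for trajectories from rest. By Proposition 2, it also applies without normalization, under a bound on the spectral norm of the averaged matrix $\phi\phi^\top$. That norm can be $N$ times smaller than $\|\phi\|^2$.

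Two classical estimates also hold for arbitrary tunings. For a feature of bounded support, Gronwall's inequality bounds the growth by $\exp(\gamma\int\|\phi\|^2dt)=\exp\sum_j\eta_j$. Theorem 3 discards every step below $1/2$ and charges the others logarithmically. The Gelfand–Yaglom formula [10] says that the map $\tilde\theta_0\mapsto\tilde\theta(T)$ has determinant $\prod_j(1-\eta_j(T))$. For $N>1$ this gives no bound on the error, since contraction in one direction can hide growth in another. Theorem 3 bounds the norm of that map.

## 6 Examples

### 6.1 The step experiment of [1]

Take the nominal values $\gamma=0.1$, $\beta=1$ and $\mu=0.2$. Until $t=25$ the feature is $0$ or $(1,1,1)$. Then $\|K\|\le3/16$, and the trajectory minimizes the action by Proposition 2.

The feature next becomes $(2,-1,-2)$, so $\mathcal N_t=2.8$ and $\|K\|=\frac14+\frac1{14}$. Let $u=\phi/\|\phi\|$, and let $\psi$ be a scalar function compactly supported in this second phase. Then
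$$2J_T(e^{-\tau/2}\psi u)=\int\Big(\psi'^2-\frac{\psi^2}{14}\Big)d\tau .$$
A sine arch longer than $\pi\sqrt{14}$ makes this negative. From $t=29.2$ on, the trajectory is therefore a saddle, even with both endpoints fixed.

### 6.2 Fourier features

Let $N=2n+1$ and
$$\phi(t)=\big(1,\sqrt2\cos t,\sqrt2\sin t,\dots,\sqrt2\cos nt,\sqrt2\sin nt\big).$$
Corollary 5 applies with $\Delta=\alpha=\bar\alpha=2\pi$ and gives the decay rate $1/(10\pi e)$ for every $N$.

**Proposition 3.** For these features, consider gradient flow $\dot\theta=-\gamma\phi e_y$ with any $\gamma>0$, or the tuner with any $\gamma,\beta>0$ and $\mu\ge\gamma/\beta$. If every error trajectory is $O(e^{-\lambda t})$, then $\lambda=O(1/\log N)$ as $N\to\infty$, uniformly over the tunings.

The proof is in Appendix C. The normalization of [1] thus removes an asymptotic advantage that the tuner has over gradient flow. Freezing the estimate and summing gradients over each window also gives a dimension-free rate, but the tuner achieves it while updating continuously.

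## 7 Conclusions and related work

Least action is equivalent to monotone learning, and the Morse index, integrated over learning rates, bounds both error growth and regret. We do not know whether the exact scalar bound $\prod_j\max\{1,\eta_j-1\}$ remains valid when $N\ge2$ and $\eta_1>2$. We have not treated the dynamical error model of [1]. Its Lagrangian is varied with the tracking error held fixed, so its second variation has no potential term.

The closest work is that of Zhang, Orvieto and Daneshmand [7]. For constant Hessians they located the change from minimum to saddle at critical damping, which gives the necessity in Corollary 1. They also observed that minimality accompanies coordinatewise monotone decay. Morteza and Wright [8] study when Nesterov trajectories for a fixed objective are eventually locally minimizing. Momentum with changing data is studied through resonance in [9] and through adaptive filtering in [11].

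Several of our tools are classical. The equivalence of statements 1, 2 and 4 in Theorem 1 is Jacobi's focal point criterion. The matrix $\Omega$ is the one stored by Kreisselmeier's estimator [12]. The operator $B_T$ below is a Birman–Schwinger operator, and the averaging step in Theorem 2 comes from work on Lieb–Thirring inequalities [13, 14]. The logarithm in Proposition 3 parallels Oswald's example for successive overrelaxation [15]. Worst-case rates of gradient flow under excitation, in fixed dimension, are determined in [16].

## References

1. J. E. Gaudio, T. E. Gibson, A. M. Annaswamy, M. A. Bolender. Provably correct learning algorithms in the presence of time-varying features using a variational perspective. arXiv:1903.04666.
2. A. Wibisono, A. C. Wilson, M. I. Jordan. A variational perspective on accelerated methods in optimization. *PNAS*, 2016.
3. A. S. Morse. High-order parameter tuners for the adaptive control of linear and nonlinear systems. In *Systems, Models and Feedback*, 1992.
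4. S. Evesque, A. M. Annaswamy, S. Niculescu, A. P. Dowling. Adaptive control of a class of time-delay systems. *J. Dyn. Syst. Meas. Control*, 2003.
5. J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender, T. E. Gibson. Accelerated learning with robustness to adversarial regressors. arXiv:2005.01529.
6. Y. Cui, A. M. Annaswamy. Accelerated performance and accelerated learning with discrete-time high-order tuners. arXiv:2203.16438.
7. P. Zhang, A. Orvieto, H. Daneshmand. Rethinking the variational interpretation of Nesterov's accelerated method. arXiv:2107.05040.
8. P. Morteza, S. Wright. When are Nesterov trajectories eventually locally minimizing? arXiv:2610.33341.
9. K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992.
10. I. M. Gelfand, A. M. Yaglom. Integration in functional spaces and its applications in quantum physics. *J. Math. Phys.*, 1960.
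11. Y. Jin, X. Zheng, L. Guo. Momentum LMS theory beyond stationarity: stability, tracking, and regret. arXiv:2602.11995.
12. G. Kreisselmeier. Adaptive observers with exponential rate of convergence. *IEEE Trans. Automat. Control*, 1977.
13. D. Hundertmark, E. H. Lieb, L. E. Thomas. A sharp bound for an eigenvalue moment of the one-dimensional Schrödinger operator. *Adv. Theor. Math. Phys.*, 1998.
14. D. Hundertmark, A. Laptev, T. Weidl. New bounds on the Lieb–Thirring constants. *Invent. Math.*, 2000.
15. P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.
16. Y. Chitour, P. Mason, D. Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935.

# Appendix

**Organization.** Appendix A represents the tuner through its second variation and proves Propositions 1 and 2. Appendix B proves the results of Section 4. Appendix C proves Proposition 3.

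## A Definitions and a spectral lemma

### A.1 Integral operators

For $v\in\mathcal H_T$ put $f=e^{\tau/2}v'$. The quotient in Definition 1 equals $\|C_Tf\|^2/\|f\|^2$ in $L^2([0,T];\mathbb R^N)$, where
$$(C_Tf)(\tau)=K^{1/2}(\tau)\int_\tau^Te^{(\tau-\sigma)/2}f(\sigma)\,d\sigma .$$
So the $\eta_j(T)$ are the eigenvalues of the compact positive semidefinite operator $A_T=C_T^*C_T$. Its kernel
$$A(\tau,\sigma)=e^{-|\tau-\sigma|/2}\,\Omega(\min\{\tau,\sigma\})$$
is continuous and independent of $T$. Hence $\eta_1(T)$ is continuous and tends to $0$ with $T$. Also $\sum_j\eta_j(T)=\int_0^T\operatorname{tr}\Omega<\infty$.

The operator $C_TC_T^*$ has the same positive eigenvalues, and its kernel is
$$K^{1/2}(\tau)\big(e^{-|\tau-\sigma|/2}-e^{(\tau+\sigma)/2-T}\big)K^{1/2}(\sigma).$$
Let $B_T$ be the operator on $[0,T]$ with kernel $K^{1/2}(\tau)e^{-|\tau-\sigma|/2}K^{1/2}(\sigma)$. Then $C_TC_T^*\preceq B_T$, and the compression of $C_SC_S^*$ to $[0,T]$ tends to $B_T$ in norm as $S\to\infty$. Writing $\lambda_j$ for the $j$th largest eigenvalue, we obtain
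$$\eta_j=\sup_T\lambda_j(B_T). \tag{9}$$

### A.2 The tuner with a complex learning rate

Fix $T$. Let $f_j$ be real, continuous, orthonormal eigenfunctions for the positive eigenvalues of $A_T$, and put $a_j(T)=\sqrt{\eta_j(T)}\,f_j(T)$. For complex $w\ne0$, let $x_w$ solve
$$x_w''+x_w'+w^{-1}Kx_w=0,\qquad x_w(0)=\tilde\theta_0,\quad x_w'(0)=0.$$
Thus $x_1=\tilde\theta$. By its Volterra series, $x_w$ is an entire function of $1/w$ with values in $C([0,T];\mathbb C^N)$.

**Lemma 1.**

(a) $\sum_ja_j(T)a_j(T)^\top=\Omega(T)$.

(b) If $w\neq0$ differs from every $\eta_j(T)$, then
$$x_w'(T)=-\sum_j\frac{a_j(T)a_j(T)^\top}{w-\eta_j(T)}\,x_w(T).$$

(c) If $F\in C^1[0,\eta_1(T)]$ and $F(0)=0$, then
$$\sum_jF(\eta_j(T))=\int_0^T\sum_jF'(\eta_j(\tau))\,\|a_j(\tau)\|^2\,d\tau .$$

*Proof.* By Mercer's theorem, $A(\tau,\sigma)=\sum_j\eta_j(T)f_j(\tau)f_j(\sigma)^\top$, with absolute and uniform convergence on $[0,T]^2$. Setting $\tau=\sigma=T$ gives (a).

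For (b), integrate the differential equation:
$$we^\tau x_w'(\tau)=-\int_0^\tau e^rK(r)x_w(r)\,dr .$$
Insert $x_w(r)=x_w(T)-\int_r^Tx_w'$ and put $f=e^{\tau/2}x_w'$. This gives
$$(w-A_T)f=-e^{T/2}A(\cdot,T)\,x_w(T).$$
Therefore
$$f=-e^{T/2}\sum_j\frac{\eta_j(T)}{w-\eta_j(T)}\,f_j(\cdot)\,f_j(T)^\top x_w(T).$$
The series converges uniformly, so we may evaluate it at $T$. This gives (b).

For (c), first take $F(\eta)=\eta^k$. The left side is
$$\int_{[0,T]^k}\operatorname{tr}\big[A(\tau_1,\tau_2)\cdots A(\tau_k,\tau_1)\big]\,d\tau_1\cdots d\tau_k .$$
The integrand is continuous and cyclically symmetric. The derivative in $T$ is thus $k$ times the integral with $\tau_1=T$. By Mercer's expansion this equals $k\sum_j\eta_j(T)^{k-1}\|a_j(T)\|^2$. So (c) holds for polynomials. A uniform change of at most $\varepsilon$ in $F'$ changes either side by at most $\varepsilon\int_0^T\operatorname{tr}\Omega$. The Weierstrass theorem completes the proof. ∎

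### A.3 Estimates of the step sizes

*Proof of Proposition 1.* Take $T$ beyond the last pulse, and rescale each pulse to a copy of $[0,1]$. Block $(i,j)$ of $B_T$ then has kernel $\sqrt{s_is_j}\,e^{-|\tau-\sigma|/2}$, which tends uniformly to $s_j\delta_{ij}$. The limit has positive eigenvalues $s_1,\dots,s_n$, so each $\eta_j$ converges by (9). The trace is always $\int K=\sum_js_j$, so the convergence holds in $\ell^1$. ∎

*Proof of Proposition 2.* Extend $K$ by zero to $\tau<0$, and suppose $\int_u^{u+r}K\preceq(p+qr)I$ for all $u$ and all $r>0$. We use the identity
$$e^{-|\tau-\sigma|/2}=\frac14\int_0^\infty e^{-r/2}\int_{\mathbb R}\mathbf 1_{[u,u+r]}(\tau)\,\mathbf 1_{[u,u+r]}(\sigma)\,du\,dr .$$
For $f$ supported in $[0,T]$, Cauchy–Schwarz gives $\|\int_u^{u+r}K^{1/2}f\|^2\le(p+qr)\int_u^{u+r}\|f\|^2$. Hence
$$\langle f,B_Tf\rangle\le\frac{\|f\|^2}4\int_0^\infty e^{-r/2}(p+qr)\,r\,dr=(p+4q)\|f\|^2 .$$
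By (9), $\eta_1\le p+4q$. For the first claim take $p=0$ and $q=\sup\|K\|$. For the second, a clock interval of length $r$ lasts at most $r/\beta$ in physical time. It is covered by at most $1+r/(\beta\Delta)$ windows, so we may take $p=\gamma\bar\alpha$ and $q=\gamma\bar\alpha/(\beta\Delta)$. ∎

## B Stability analysis

### B.1 Proof of Theorem 1

Statements 1 and 2 are equivalent by (4). We use the following fact twice. If $\eta_1(T)=1$, then any maximizer $v$ in Definition 1 solves its Euler–Lagrange equation, which is (2), with $v'(0)=0$ and $v(T)=0$.

*2 implies 3.* Suppose $\eta_1(T)=1$ for some finite $T$. A maximizer, extended by zero, is then a maximizer for the horizon $T+1$. It solves (2) there and vanishes on an interval, so it is zero, a contradiction. Thus $\eta_1(T)<1$ for all $T$. Lemma 1 with $w=1$ gives $\tilde\theta'=-R\tilde\theta$, where
$$R(\tau)=\sum_j\frac{a_j(\tau)a_j(\tau)^\top}{1-\eta_j(\tau)}\succeq\Omega(\tau)\succeq0 .$$
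This proves statement 3 and the last assertion of the theorem.

*3 implies 4.* An error that reaches zero must stay there. By uniqueness for (2), it is identically zero.

*4 implies 2.* If $\eta_1>1$, continuity gives a $T$ with $\eta_1(T)=1$. A maximizer is a nonzero error trajectory that vanishes at $T$. Its initial value is nonzero by uniqueness. ∎

### B.2 Proof of Theorem 2

Let $p=\tilde\theta+\tilde\theta'=\vartheta-\theta^*$ and $g=K^{1/2}\tilde\theta$. From (2),
$$p'=-K^{1/2}g,\qquad \tilde\theta'(\tau)=-\int_0^\tau e^{-(\tau-\sigma)}K^{1/2}(\sigma)g(\sigma)\,d\sigma .$$
Integrating $(\|p\|^2)'=-2\|g\|^2-2g^\top K^{1/2}\tilde\theta'$ over $[0,T]$ gives
$$\|p(T)\|^2=\|\tilde\theta_0\|^2-2\|g\|_{L^2}^2+\langle g,D_Tg\rangle,$$
where $D_T$ has kernel $K^{1/2}(\tau)e^{-|\tau-\sigma|}K^{1/2}(\sigma)$.

Write $e^{-|r|/2}=\mathbb E\,e^{i\xi r}$ with $\xi$ a Cauchy random variable. Let $U_\xi$ be the unitary operator of multiplication by $e^{i\xi\tau}$. Then $D_T=\mathbb E\,U_\xi B_TU_\xi^*$, so $\|D_T\|\le\|B_T\|\le\eta_1$. This proves (6).

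Finally, $\tilde\theta(T)=e^{-T}\tilde\theta_0+\int_0^Te^{\tau-T}p\,d\tau$ is an average of vectors of norm at most $\|\tilde\theta_0\|$. ∎

Young's inequality also gives $\|D_T\|\le2\sup\|K\|\le2\gamma/(\beta\mu)$, as used in Section 5.

### B.3 Proof of Theorem 3

Assume $\|\tilde\theta_0\|=1$ and fix $c\in(0,1)$. We bound $x_w$ on the line $\operatorname{Re}w=c$, and then reach $w=1$ by the maximum principle.

**Step 1: an estimate on the line.** Let $w=c+i\omega$ with $\omega\ne0$, and put
$$\ell(\tau)=\int_0^\tau e^{\sigma-\tau}x_w^*Kx_w\,d\sigma,\qquad d_j(\tau)=\frac{|a_j(\tau)^\top x_w(\tau)|^2}{|w-\eta_j(\tau)|^2}.$$
By Lemma 1(b),
$$\operatorname{Re}(x_w^*x_w')=\sum_j(\eta_j(\tau)-c)\,d_j,\qquad \operatorname{Im}(x_w^*x_w')=\omega\sum_jd_j .$$
The differential equation gives $(e^\tau x_w^*x_w')'=e^\tau(\|x_w'\|^2-w^{-1}x_w^*Kx_w)$. Integrating its imaginary part yields $\operatorname{Im}(x_w^*x_w')=\omega\ell/|w|^2$. Hence $\ell=|w|^2\sum_jd_j$.

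For $\delta\ge0$ define
$$E(\tau)=\|x_w(\tau)\|^2+\frac{2\delta}{|w|^2}\int_0^\tau\ell,\qquad F_\delta(\eta)=\int_0^\eta\frac{(s-c+\delta)_+}{|w-s|^2}\,ds .$$
Since $|a_j^\top x_w|^2\le\|a_j\|^2E$,
$$\tfrac12E'=\sum_j(\eta_j(\tau)-c+\delta)\,d_j\le E\sum_jF_\delta'(\eta_j(\tau))\,\|a_j(\tau)\|^2 .$$
Gronwall's inequality and Lemma 1(c) give
$$E(T)^{1/2}\le\exp\sum_jF_\delta(\eta_j(T)). \tag{10}$$

**Step 2: the parameter error.** Take $\delta=0$. Then $F_0(\eta)=0$ for $\eta\le c$, while for $\eta>c$,
$$F_0(\eta)=\frac12\log\frac{(\eta-c)^2+\omega^2}{\omega^2}=\log\left|\frac{w+\eta-2c}{w-c}\right|.$$
Define the finite product
$$\Pi(w)=\prod_{\eta_j(T)>c}\frac{w-c}{w+\eta_j(T)-2c}.$$
By (10), $\|\Pi(w)x_w(T)\|\le1$ whenever $\operatorname{Re}w=c$ and $w\ne c$.

The map $z=1/w$ sends $\{\operatorname{Re}w\ge c\}\cup\{\infty\}$ onto the closed disc with diameter $[0,1/c]$. The poles of $\Pi$ lie in $\operatorname{Re}w<c$, so $\Pi(w)x_w(T)$ is holomorphic in $z$ near this disc. By continuity its norm is at most $1$ on the whole boundary. The maximum principle gives
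$$\|x_1(T)\|\le\frac1{\Pi(1)},$$
which is (7). The case $c=0$ follows in the limit, because $\sum_j\eta_j(T)<\infty$. The case $c=1/2$ gives the first bound in (8).

**Step 3: the regret.** Take $c=1/2$ and $\delta=\omega^2/(4|w|^2)$. Since $|w|^2=\frac14+\omega^2$,
$$\delta\le\tfrac14,\qquad \delta\le\omega^2,\qquad \delta\le|\omega|/4 .$$
The derivative of $F_\delta-F_0$ vanishes on $[0,\frac14]$, and elsewhere it is at most $\delta/|w-s|^2\le1$. For $\frac14\le\eta\le\frac12$ it follows that
$$(F_\delta-F_0)(\eta)\le\eta-\tfrac14\le\log(4\eta).$$
For $\eta>\frac12$,
$$(F_\delta-F_0)(\eta)\le\frac14+\frac{\pi\delta}{2|\omega|}\le\frac14+\frac\pi8<\log2 .$$

Consider the function with values in $L^2([0,T];\mathbb C^N)$ given by
$$G(w)(\tau)=\frac{w-1/2}{\sqrt2\,w^2}\,\sqrt{1-e^{\tau-T}}\;K^{1/2}(\tau)\,x_w(\tau).$$
It is entire in $1/w$. On the line, $\|G(w)\|^2=2\delta|w|^{-2}\int_0^T\ell\le E(T)$. So (10) gives
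$$\|\Pi(w)G(w)\|\le\prod_j\min\{2,\max\{1,4\eta_j(T)\}\}$$
there. As in Step 2, the same bound holds at $w=1$. Since $1/\Pi(1)=\prod_j\max\{1,2\eta_j(T)\}$, we obtain $\|G(1)\|\le\mathcal M(4)$. That is,
$$\frac18\int_0^T(1-e^{\tau-T})\,\tilde\theta^\top K\tilde\theta\,d\tau\le\mathcal M(4)^2 .$$
Letting $T\to\infty$ and using monotone convergence gives the second bound in (8). ∎

### B.4 Proofs of the corollaries

*Corollary 1.* Sufficiency follows from Proposition 2 and Theorem 1. If $\mu<4\gamma/\beta$, a large constant feature gives $K=kuu^\top$ with $\|u\|=1$ and $k>\frac14$. For scalar $\psi$ vanishing at $0$ and $T$,
$$2J_T(e^{-\tau/2}\psi u)=\int_0^T\big(\psi'^2-(k-\tfrac14)\psi^2\big)\,d\tau .$$
This is negative for $\psi=\sin(\pi\tau/T)$ and large $T$. ∎

*Corollary 2.* The upper bound is (6). For the lower bounds, use $n$ pulses parallel to $\tilde\theta_0$, each of area $s'<s$. By Proposition 1, eventually $\eta_1\le s$. By (3), the final error has limiting norm $|1-s'|^n$, and
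$$\gamma\,\mathrm{Regret}\to s'\sum_{j=0}^{n-1}(1-s')^{2j}.$$
As $n\to\infty$ this tends to $1/(2-s')$ if $s'<2$, and to infinity otherwise. Now let $s'\uparrow s$. ∎

*Corollary 3.* The lower bounds follow from (3) and Proposition 1, since $s-1\ge s/2$ for $s\ge2$. For the upper bound, let $N=1$ and take real $w>\eta_1(T)$. Lemma 1(b) and (c), with $F(\eta)=\log(1-\eta/w)$, give
$$x_w(T)=\tilde\theta_0\prod_j\big(1-\eta_j(T)/w\big).$$
Both sides are entire in $1/w$, so the identity holds at $w=1$. Finally, $|1-\eta_j(T)|\le\max\{1,\eta_j-1\}$. ∎

*Corollary 4.* Let $H(t)$ be the average of $\nabla^2L_t$ on the segment between the two trajectories. Their difference solves (2) with $\hat K=\gamma H/(\beta\mathcal N_t)$. Since $0\preceq\hat K\preceq K$, its step sizes are at most the $\eta_j$, and Theorems 1–3 apply. A common minimizer $\theta^*$ is a constant trajectory, and convexity gives $L_t(\theta)-L_t(\theta^*)\le\tilde\theta^\top H\tilde\theta$. ∎

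*Corollary 5.* Proposition 2 gives $\eta_1\le5\gamma\bar\alpha=1$. Here $\tau=t/\Delta$, and for $\tau\ge1$,
$$\Omega(\tau)\succeq e^{-1}\int_{\tau-1}^\tau K\succeq e^{-1}\gamma\alpha I .$$
By Theorem 1, $(\|\tilde\theta\|^2)'\le-2\tilde\theta^\top\Omega\tilde\theta$. Integration gives the claim. ∎

## C Proof of Proposition 3

Here $\|\phi\|^2=N$ and $\phi(t)^\top\phi(s)=\sum_{|j|\le n}e^{ij(t-s)}$. The friction $b=\beta(1+\mu N)$ is constant and at least $\gamma N$. Gradient flow is the case $b=\infty$ in what follows. Every trajectory satisfies
$$e_y(t)=\phi(t)^\top\tilde\theta_0-\gamma\int_0^t\big(1-e^{-b(t-s)}\big)\,\phi(t)^\top\phi(s)\,e_y(s)\,ds .$$
By linearity we may take a complex $\tilde\theta_0$ with $\phi(t)^\top\tilde\theta_0=e^{int}$. The Laplace transform of $\gamma e_y$ at $in+z$ is then $1/h(z)$, where
$$h(z)=\frac b{z+b}+z\Big(\frac1\gamma+S(z)\Big),\qquad S(z)=\sum_{j=1}^{2n}\Big(\frac1{z+ij}-\frac1{z+b+ij}\Big).$$

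Assume $\lambda>0$ and put $\rho=\min\{\lambda/4,1/6\}$. The decay hypothesis makes $1/h$ holomorphic for $\operatorname{Re}z>-4\rho$, and $h(0)=1$. Take the circle $|z|=\rho$ if $b\ge2\rho$, and the circle $|z|=3\rho$ otherwise. On this circle $|b/(z+b)|\le2$. By the maximum principle, it contains a point with $|h(z)|\le1$. At that point,
$$|1/\gamma+S(z)|\le3/\rho .$$
Since $|z|\le\frac12$, we have $|S(z)-S(0)|\le2\sum_jj^{-2}<4$. Also
$$S(0)=-\sum_{j=1}^{2n}\frac b{b^2+j^2}-i\sum_{j=1}^{2n}\frac{b^2}{j(b^2+j^2)} .$$

If $b\ge\sqrt N$, the terms with $j\le\sqrt N$ give $|\operatorname{Im}S(0)|\ge\frac14\log N$. If $b<\sqrt N$, then $1/\gamma\ge N/b>\sqrt N$, while $\operatorname{Re}S(0)\ge-\pi/2$. In both cases, for large $N$,
$$\frac3\rho\ge\frac14\log N-4 .$$
For large $N$ this forces $\rho<1/6$, and so $\lambda=4\rho=O(1/\log N)$. ∎
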